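\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax-Optimal Convergence of CEPAM-Type Federated Learning for Every Noise Distribution and Clipping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM), clients keep no state between rounds and send norm-bounded updates through a quantizer whose error has a prescribed density. Shiu and Ling stated an $O(1/T)$ convergence bound for CEPAM in terms of the variance of that density. We determine, up to absolute constants, the best coefficient of $1/T$ that any scheme with stateless clients can achieve. The result holds for every admissible noise density, clipping threshold, dimension and number of local iterations, under arbitrary data heterogeneity. The optimal error is the noiseless rate multiplied by the distortion of the best unbiased code for one use of the quantizer. To attain it, we replace norm clipping by a stopping rule, whose bias is a scalar factor that the server can remove. The converse covers adaptive and biased schemes. With one sample per round and only a norm bound on the gradients, we also find the exact asymptotic minimax constant for the mean-squared error.
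\end{abstract}

\section{Introduction and Motivation}

In federated learning (FL) \cite{mcmahan}, the updates that clients send to the server should be both short and private. CEPAM \cite{cepam} meets the two requirements with one device, the layered rejection-sampled universal quantizer (LRSUQ) \cite{rsuq}. A client clips its update to norm $\gamma$ and quantizes it in $N$ blocks. The error in each block has a density $f$ chosen by the designer, and serves as the privacy noise.

Shiu and Ling \cite[Theorem 11]{source} studied CEPAM on $L$-smooth, $C$-strongly convex objectives, with $T$ iterations in total and $\tau$ iterations per round. Write $\kappa=L/C$. In their bound on the expected excess loss, the coefficient of $1/T$ is at least $2\kappa\tau B/C$, where
\begin{equation}\label{eq:source}
B=6L\psi+N(\Var(f)+M^2)\sum_kp_k^2+\sum_kp_k^2\theta_k^2+8(\tau-1)^2\sum_kp_k\theta_k^2 .
\end{equation}
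Here $p_k$ are the client weights, $M$ bounds the gradient norms, $\theta_k^2$ bounds their second moments, and $\psi$ measures heterogeneity. Two points need attention before this bound can be sharpened. First, a strongly convex function cannot have bounded gradients on the whole space \cite{nguyen}, so we work on a convex domain. Second, the proof in \cite{source} treats the clipping error as having mean zero. Active clipping is biased in general \cite{chen,koloskova}, and recent analyses of private FL carry an error floor for this reason \cite{xu}.

One remedy is error feedback \cite{clip21,islamov}. It requires clients to store past gradients, and the resulting privacy analysis loses amplification by subsampling, as noted in \cite{islamov}. We keep the clients stateless, as they are in CEPAM.

The closest lower bounds concern optimization with one processed gradient per message. Order-optimal rates are known under local privacy and bit constraints \cite{acharya} and over the Gaussian channel \cite{jha}. For private mean estimation, exactly optimal mechanisms are known within classes of unbiased, noninteractive protocols \cite{asi,isik}, and asymptotic efficiency is understood in regular parametric models \cite{steinberger}. Several samples per message are treated in the literature on user-level privacy \cite{levy,bassily,kent}. There the usual method is to locate the mean and then clip at a radius that is rarely exceeded, which costs logarithmic factors.

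This paper treats all noise densities together and loses no logarithmic factor in the rate. Let $\theta^2$ bound the variance of a stochastic gradient. We show that, for large $T$, the minimax excess loss over stateless schemes has order
\begin{equation}\label{eq:rate}
\Gamma(A)\,\frac{\theta^2\sum_kp_k^2}{CT},\qquad A:=\max\Big\{1,\frac{M}{\theta\sqrt\tau}\Big\}.
\end{equation}
The function $\Gamma$, given in Definition~\ref{def:code}, depends only on a single use of the quantizer. It is finite even when $f$ has no moments. At $\gamma=M$, where the clipping in \cite{source} is inactive, \eqref{eq:rate} improves the earlier coefficient by a factor of order at least $\kappa\tau$, and it has no heterogeneity or client-drift term. For small $\gamma$, our converse shows that no bound of the earlier form can hold.

The scheme rests on a simple observation. If a client stops adding up its gradients when the sum leaves a ball, the result is bounded, and by Wald's identity \cite{wald} its mean still points in exactly the right direction. The other ingredients are adapted from earlier work: debiasing by a random rotation \cite{drive,asi,isik}, shrinking confidence balls \cite{coinpress}, confidence amplification \cite{ny}, series estimators of a reciprocal \cite{booth}, and a two-phase step size \cite{stich}. The converse uses the van Trees method \cite{gill}, as in \cite{barnes}. Its hard instance comes from a duality between unbiased estimators and information bounds, in the spirit of \cite{barankin,pw}.

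Section~\ref{sec:model} fixes the model and Section~\ref{sec:scheme} describes the scheme. The results are stated in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{System Model and Preliminaries}\label{sec:model}

\subsection*{Notations}
The closed Euclidean unit ball of $\R^m$ is $B^m$, and $U$ is uniform on the unit sphere. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ means equality up to such constants. Information is measured in nats. The variance of a random vector is the trace of its covariance.

\subsection{Federated Learning}
There are $K$ clients with weights $p_k\ge0$ summing to one. Put $P:=\sum_kp_k^2$. The aim is to minimize
\[
F(W)=\sum_{k=1}^Kp_kF_k(W),\qquad F_k(W)=\E_{\xi\sim\mathcal D^{(k)}}\ell(W;\xi),
\]
over a nonempty closed convex set $\mathcal W\subseteq\R^m$. Uniform sampling from a finite dataset is a special case. Training takes $R$ rounds with $\tau\ge1$ samples per client in each, and $T=\tau R$. We assume the following, with known constants.

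\noindent\textbf{AS1:} Samples are independent, and $\E_{\xi\sim\mathcal D^{(k)}}\nabla\ell(W;\xi)=\nabla F_k(W)$. The laws $\mathcal D^{(k)}$ may differ arbitrarily.

\noindent\textbf{AS2:} For all $k$ and $W\in\mathcal W$, $\|\nabla\ell(W;\xi)\|\le M$ almost surely and $\Var(\nabla\ell(W;\xi))\le\theta^2$, where $0<\theta\le M$.

\noindent\textbf{AS3:} $F$ is $L$-smooth on $\R^m$.

\noindent\textbf{AS4:} $F$ is $C$-strongly convex on $\R^m$.

In contrast to \cite{source}, the individual $F_k$ need not be convex or $L$-smooth. Let $w^*$ minimize $F$ on $\mathcal W$. For $W\in\mathcal W$ we have $C\|W-w^*\|^2\le\ip{\nabla F(W)}{W-w^*}$, and therefore $\|W-w^*\|\le M/C$.

\subsection{Rejection-Sampled Universal Quantizer}
Let $m=nN$, and let $f$ be a density on $\R^n$ whose superlevel sets $\{f\ge u\}$, $u>0$, are bounded. LRSUQ encodes a vector of $\R^n$ into a finite bit string, using randomness shared with the server. Its reconstruction error has density $f$ and is independent of the input \cite[Proposition 4]{rsuq}. Applied blockwise with fresh randomness, it makes each uplink message one use of the channel
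\begin{equation}\label{eq:channel}
Y=X+Z,\qquad X\in\gamma B^m,\qquad Z\sim f^{\otimes N}.
\end{equation}
We use no other property of LRSUQ. In CEPAM-Gaussian the coordinates of $Z$ are iid $\mathcal N(0,\sigma^2)$. In CEPAM-Laplace they are iid Laplace with scale $b$.

\subsection{Differential Privacy}
Two laws $\mathsf P,\mathsf P'$ are \emph{$(\epsilon,\delta)$-close} if $\mathsf P(E)\le e^\epsilon\mathsf P'(E)+\delta$ for every event $E$, and the same holds with their roles exchanged. A mechanism is $(\epsilon,\delta)$-differentially private (DP) if replacing one record always gives $(\epsilon,\delta)$-close output laws \cite{dwork}.

\subsection{Problem Setting}
As in \cite{source}, the server is trusted, and privacy is required against other clients and users of the trained model.

\begin{definition}\label{def:stateless}
A \emph{stateless scheme} proceeds as follows. In each round the server gives each client an instruction, computed from all earlier outputs of \eqref{eq:channel} and public randomness. The client draws $\tau$ fresh samples. It chooses its input $X\in\gamma B^m$ as any function of the instruction, these samples and fresh randomness. The final model $W_T\in\mathcal W$ is a function of all channel outputs and the public randomness.
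\end{definition}

Local SGD followed by clipping, as in \cite{source}, is one such client rule. Let $\mathcal E_T$ and $\mathcal M_T$ be the minimax values of $\E F(W_T)-F(w^*)$ and $\E\|W_T-w^*\|^2$, respectively. Each is a supremum over domains $\mathcal W$, of an infimum over stateless schemes, of a supremum over losses and data laws satisfying AS1--AS4.

\begin{definition}\label{def:code}
A \emph{code} maps a vector $x$ to an input of \eqref{eq:channel} and maps the output to an estimate $\hat x$. Both maps may use a public seed, and the encoder may be randomized. The code has \emph{range} $A\ge1$ and \emph{distortion} $\Gamma_0$ if
\[
\E\hat x=x\quad\text{and}\quad\E\|\hat x\|^2\le\Gamma_0\max\{1,\|x\|^2\}\qquad\text{for all }x\in AB^m.
\]
We write $\Gamma(A)$ for the infimum of the distortions of codes with range $A$.
\end{definition}

For example, if $f$ has mean zero, the \emph{linear code} $X=\gamma x/A$, $\hat x=AY/\gamma$ shows that
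\begin{equation}\label{eq:linear}
\Gamma(A)\le1+A^2N\Var(f)/\gamma^2 .
\end{equation}

\section{Stopped CEPAM for FL}\label{sec:scheme}

The scheme has three stages and is summarized in Algorithm~\ref{alg:main}.

\emph{1. Initialization:} Let $A$ be as in \eqref{eq:rate}. The parties fix a code with range $A$ and distortion $\Gamma_0$, to be used with a fresh seed for every message. Necessarily $\Gamma_0\ge1$. They set
\[
\lambda=\Big\lceil\log_2\frac{2M^2KT}{\theta^2}\Big\rceil,\qquad q=\lceil2^{26}\Gamma_0\rceil,\qquad n_0=q\lambda^2,\qquad J=\Big\lceil\log_2\frac{M\sqrt\tau}{\theta}\Big\rceil\le\lambda,
\]
and $r_j=2^{J-j}\theta/\sqrt\tau$ for $0\le j\le J$. The numerical constants have not been optimized.

\emph{2. Encoding at Client:} An instruction contains a model $W\in\mathcal W$, a center $h\in MB^m$ and a radius $r\ge\theta/\sqrt\tau$. The client computes fresh stochastic gradients $g_1,\dots,g_\tau$ at $W$ and forms
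\[
S_j=\sum_{i\le j}(g_i-h),\qquad\nu=\min\big(\{j\le\tau:\|S_j\|>4\tau r\}\cup\{\tau\}\big).
\]
The instruction also selects one of two messages.
\begin{itemize}
\item In a \emph{vector probe}, the client encodes $x=S_\nu/(6\tau r)$, and the server records $D=6r\hat x$.
\item In a \emph{time probe}, the client encodes $x=(1-\nu/\tau,0,\dots,0)$, and the server records the first coordinate of $\hat x$.
\end{itemize}
Since $M\le A\theta\sqrt\tau\le A\tau r$, we have $\|S_\nu\|\le4\tau r+2M\le6A\tau r$. Both messages are therefore in the range of the code.

\emph{3. Decoding at Server:} The routine $\textsc{Estimate}(k,W)$ has two steps.
\begin{itemize}
\item \textbf{Localization.} Set $h_0=0$. For $j=0,\dots,J-1$, form $\lambda$ averages, each of $q$ vector probes with parameters $(h_j,r_j)$. Choose an average $\tilde D$ that is within $2r_j/9$ of more than half of the averages, or put $\tilde D=0$ if there is none. Let $h_{j+1}$ be the projection of $h_j+\tilde D$ onto $MB^m$.
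\item \textbf{Correction.} Use the parameters $(h_J,r_J)$. Let $\bar D$ be the average of $n_0$ vector probes. For $j=1,\dots,\lambda$, let $\beta_j$ be the average of $\lceil n_0/j^2\rceil$ new time probes. Return
\[
\hat g_k=h_J+H\bar D,\qquad H=1+\beta_1+\beta_1\beta_2+\dots+\beta_1\cdots\beta_\lambda .
\]
\end{itemize}
The routine uses at most $n_0+n_0+(2n_0+\lambda)\le5n_0$ rounds.

\begin{algorithm}[ht]
\caption{Stopped CEPAM}\label{alg:main}
\begin{algorithmic}[1]
\State Choose $w_0\in\mathcal W$ and set $Q=\lfloor R/(10n_0)\rfloor$
\State For $s=1,\dots,Q$, set $\eta_s=1/(2L)$ and $\eta_{Q+s}=4/(C(s+8\kappa))$
\For{$s=1,\dots,2Q$}
\State Obtain $\hat g_k=\textsc{Estimate}(k,w_{s-1})$ from all clients in parallel
\State Let $w_s$ be the projection of $w_{s-1}-\eta_s\sum_kp_k\hat g_k$ onto $\mathcal W$
\EndFor
\State Output the average $W_T$ of $w_{Q+s}$, $1\le s\le Q$, with weights proportional to $s+8\kappa-1$
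\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

\subsection{Privacy}
Stateless schemes retain the standard amplification by subsampling \cite{balle}.

\begin{proposition}\label{prop:privacy}
Suppose that $x+Z$ and $x'+Z$ are $(\tilde\epsilon,\tilde\delta)$-close for all $x,x'\in\gamma B^m$. Let client $k$ sample uniformly from $n_k$ records, and put $p=1-(1-1/n_k)^\tau$. Given the earlier channel outputs and the public randomness, its next channel output is $(\ln(1+p(e^{\tilde\epsilon}-1)),\,p\tilde\delta)$-DP.
\end{proposition}
\begin{proof}
Condition on whether the replaced record is sampled. The two output laws are $\mathsf P=(1-p)\mathsf P_0+p\mathsf P_1$ and $\mathsf P'=(1-p)\mathsf P_0+p\mathsf P_1'$. The three components are mixtures of laws of $x+Z$, so they are pairwise $(\tilde\epsilon,\tilde\delta)$-close. Hence
\[
\mathsf P_1(E)\le e^{\tilde\epsilon}\min\{\mathsf P_0(E),\mathsf P_1'(E)\}+\tilde\delta\le\mathsf P_1'(E)+(e^{\tilde\epsilon}-1)\mathsf P'(E)+\tilde\delta .
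\]
Multiply by $p$ and add $(1-p)\mathsf P_0(E)$.
\end{proof}

This guarantee holds even if every decoded vector is published. We do not claim the further gain from averaging Gaussian noise over clients that is used in \cite{source}.

\subsection{Compression}
In each round, a client applies LRSUQ with density $f$ to one vector of $\gamma B^m$. The bound on the uplink cost per round in \cite[Section IV-B]{source} depends only on the quantizer and its input set, so it is unchanged. The downlink now also carries the instruction.

\subsection{Distortion Bounds}
Define
\[
\rho:=\sup\E\big\|\E[U\mid Y]\big\|^2,
\]
where the supremum is over randomized encoders $U\mapsto X\in\gamma B^m$. Thus $1-\rho$ is the least mean-squared error for sending a random direction through \eqref{eq:channel}. Let $d_*$ be the supremum of $D_{\rm KL}(x+Z\,\|\,Z)$, and $\chi_*$ the supremum of $\chi^2(x+Z\,\|\,x'+Z)$, over $x,x'\in\gamma B^m$. The next result is proved in Appendix~\ref{app:gamma}.

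\begin{proposition}\label{prop:gamma}
Let $A\ge1$.
\begin{enumerate}
\item[(a)] For every $f$, we have $\rho>0$ and $1/\rho=\Gamma(1)\le\Gamma(A)\le A^2/\rho$.
\item[(b)] For every $f$, we have $\Gamma(A)\ge\max\{1,\ m/(2d_*),\ A^2m/\chi_*\}$.
\item[(c)] Put $\omega=m\sigma^2/\gamma^2$ for Gaussian noise and $\omega=mb^2/\gamma^2$ for Laplace noise. Then
\[
\max\{1,\omega\}\le\Gamma(A)\le1+2A^2\omega .
\]
If $\sigma\ge\gamma$, respectively $b\ge\gamma$, then also $\Gamma(A)\ge A^2\omega/90$.
\item[(d)] For Gaussian noise, $\Gamma(1)\le1+\omega$. For Laplace noise with $\omega>1$, $\Gamma(1)\le\omega(1-\omega^{-1/2})^{-2}$.
\end{enumerate}
\end{proposition}

For both noises, $\Gamma(1)/\omega\to1$ as $\omega\to\infty$. In the Laplace case this is half of the variance-based value \eqref{eq:linear}. The gain comes from keeping only the signs of the coordinates of $Y$.

The gradient estimates have the following accuracy; see Appendix~\ref{app:estimate}.

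\begin{lemma}\label{lem:estimate}
Under AS1 and AS2, for $W\in\mathcal W$ and $\mu=\nabla F_k(W)$,
\[
\|\E\hat g_k-\mu\|^2\le cM^216^{-\lambda},\qquad
\E\|\hat g_k-\mu\|^2\le\frac{165\,\Gamma_0\theta^2}{\tau n_0}+cM^216^{-\lambda}.
\]
\end{lemma}

\subsection{FL Convergence Analysis}
Our main theorem gives matching bounds. Its two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $f$, $\gamma>0$, $m$, $\tau$ and the weights be arbitrary, and let $A=\max\{1,M/(\theta\sqrt\tau)\}$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c$ such that, under AS1--AS4 and for $T\ge c\,\tau\kappa\Gamma_0\lambda^3$, Algorithm~\ref{alg:main} satisfies
\[
\E F(W_T)-F(w^*)\le c\,\frac{\Gamma_0\theta^2P}{CT}.
\]
One may take $\Gamma_0=2\Gamma(A)$.
\item[(b)] With all other parameters fixed,
\[
\liminf_{T\to\infty}T\mathcal E_T\ge\frac{\Gamma(A)\theta^2P}{160\,C}.
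\]
\end{enumerate}
\end{theorem}

Since $A^2\theta^2\asymp\theta^2+M^2/\tau$, Proposition~\ref{prop:gamma}(c) makes the rate explicit for the two mechanisms of \cite{source}.

\begin{corollary}\label{cor:explicit}
Consider Gaussian or Laplace noise. Suppose that its scale, $\sigma$ or $b$, is at least $\gamma$, or that $\tau\ge M^2/\theta^2$. Then, for all sufficiently large $T$,
\[
\mathcal E_T\asymp\frac{P}{CT}\Big[\theta^2+\omega\Big(\theta^2+\frac{M^2}{\tau}\Big)\Big],
\]
and Algorithm~\ref{alg:main} attains this order with the linear code.
\end{corollary}

We can now compare with \eqref{eq:source}. If $\gamma=M$ and $f$ has mean zero, then \eqref{eq:linear} and $A\theta\le M$ give
\[
\Gamma(A)\theta^2P\le(M^2+N\Var(f))P\le B.
\]
Our coefficient is thus at most $cB/C$, against $2\kappa\tau B/C$. On the other hand, for fixed Gaussian or Laplace noise, $\Gamma(A)\ge\omega\to\infty$ as $\gamma\to0$. So no stateless scheme satisfies a bound whose coefficient is independent of $\gamma$, as the one in \cite{source} is. For these noises we also have $\Gamma(A)\ge A^2m/\chi_*\to\infty$ as $M\to\infty$. The almost sure bound in AS2 therefore cannot be dropped from a uniform $O(1/T)$ guarantee.

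A simpler scheme gives a bound for every horizon and, in the basic case, the exact constant. In the \emph{direct scheme}, client $k$ averages $\tau$ gradients at $w_{s-1}$, divides by $M$, and sends the result with a code of range $1$ and distortion $\Gamma_0$. The server projects
\[
w_{s-1}-\frac{M}{C(s+\kappa)}\sum_kp_k\hat x_k
\]
onto $\mathcal W$ to obtain $w_s$, and outputs $W_T=w_R$. Appendix~\ref{app:exact} proves the following.

\begin{theorem}\label{thm:exact}
Under AS1--AS4, the direct scheme satisfies, for every $R\ge1$,
\[
\E\|W_T-w^*\|^2\le\frac{\Gamma_0M^2P}{C^2(R+\kappa)}+\frac{\kappa^2\|w_0-w^*\|^2}{(R+\kappa)^2}.
\]
If $\tau=1$ and $\theta=M$, then for every $f$, $\gamma$ and $m$,
\[
\lim_{T\to\infty}T\mathcal M_T=\frac{M^2P}{\rho\,C^2}.
\]
\end{theorem}

\section{Conclusion and Discussion}\label{sec:conclusion}
For stateless clients, the combined cost of the norm constraint and the privacy noise is the factor $\Gamma(A)$. Data heterogeneity and the condition number do not enter the leading term. A larger $\tau$ can only reduce $\Gamma(A)$, whereas the earlier bound grows with $\tau$.

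The results have limits. The converse is asymptotic in $T$, uses general data laws rather than datasets of a fixed size, and does not cover clients with memory. We have not shown that the threshold on $T$ in Theorem~\ref{thm:main}(a) is optimal. For a general density, a code with nearly optimal distortion may be hard to compute. Finally, the paper is theoretical and reports no experiments.

\appendices

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
We first record a symmetrization step.

\begin{lemma}\label{lem:rotate}
Fix an encoder of $U$ and a bounded map $d:\R^m\to\R^m$. Put $a=\E\ip{d(Y)}U$ and $v=\E\|d(Y)\|^2$. Let the seed $O$ be a uniformly random orthogonal matrix. Every $x\in B^m$ can be encoded so that $\hat x=O^\top d(Y)$ satisfies $\E\hat x=ax$ and $\E\|\hat x\|^2=v$.
\end{lemma}
\begin{proof}
Let $z=\pm x/\|x\|$ with probabilities $(1\pm\|x\|)/2$, using any direction if $x=0$. Then $\E z=x$. Apply the encoder to $Oz$, which is uniform on the sphere given $z$. This gives $\E[\|\hat x\|^2\mid z]=v$ and $\E[\ip{\hat x}z\mid z]=a$. Let $O_z$ fix $z$ and negate $z^\perp$. Replacing $O$ by $OO_z$ changes neither the law of $O$ nor the vector $Oz$. So $\E[\hat x\mid z]$ is fixed by $O_z$, and hence equals $az$.
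\end{proof}

(a) Send $(\gamma\sgn U_1,0,\dots,0)$. The two possible output laws differ, because no probability law is invariant under a nonzero translation. Hence $\E[U_1\mid Y]$ is not almost surely zero, and $\rho>0$.

Take any encoder with $\rho_0:=\E\|\E[U\mid Y]\|^2>0$. Lemma~\ref{lem:rotate} with $d(Y)=\E[U\mid Y]/\rho_0$ has $a=1$ and $v=1/\rho_0$. Thus $\Gamma(1)\le1/\rho$. Conversely, apply a code with range $1$, distortion $\Gamma_0$ and seed $\Omega$ to $U$. Then
\[
1=\E\ip{\hat x}{U}=\E\ip{\hat x}{\E[U\mid Y,\Omega]}\le\sqrt{\Gamma_0\rho}.
\]
So $\Gamma(1)=1/\rho$. The function $\Gamma$ is nondecreasing by definition. Encoding $x/A$ and multiplying the estimate by $A$ gives $\Gamma(A)\le A^2\Gamma(1)$.

(b) Clearly $\rho\le1$. The uniform law satisfies $\E e^{\ip zU}\le e^{\|z\|^2/(2m)}$. Apply the Donsker--Varadhan inequality to the law of $U$ given $Y$, with $z=m\E[U\mid Y]$. After averaging over $Y$,
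\[
\tfrac m2\E\|\E[U\mid Y]\|^2\le I(U;Y)\le I(X;Y)\le d_* .
\]
Hence $\Gamma(A)\ge1/\rho\ge m/(2d_*)$.

For the last bound, assume $\chi_*<\infty$ and fix a code with range $A$, distortion $\Gamma_0$ and decoder $d$. Given the seed, let $\phi_x$ be the output density when $x$ is encoded. Joint convexity gives $\chi^2(\phi_x\|\phi_0)\le\chi_*$. By unbiasedness and $\E U=0$,
\[
A=\E_\Omega\int\big\langle d(y,\Omega),\ \E_U[U(\phi_{AU}(y)-\phi_0(y))]\big\rangle\,dy .
\]
Every square-integrable scalar $\zeta$ satisfies $\|\E[U\zeta]\|^2\le\E\zeta^2/m$. Cauchy--Schwarz with weight $\phi_0$ therefore gives
\[
A^2\le\Big(\E_\Omega\int\|d\|^2\phi_0\Big)\frac{\chi_*}m\le\frac{\Gamma_0\chi_*}m .
\]

(c) The upper bound is \eqref{eq:linear}. For Gaussian noise, $d_*=\gamma^2/(2\sigma^2)$ and $\chi_*=e^{4\gamma^2/\sigma^2}-1$. For a Laplace coordinate shifted by $bs$ with $s\ge0$, direct integration gives
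\[
D_{\rm KL}=s-1+e^{-s}\le s^2/2,\qquad1+\chi^2=(2e^s+e^{-2s})/3\le e^{9s^2/8}.
\]
The last step is Hoeffding's lemma for a centered variable with values in $[-2,1]$. Hence $d_*\le\gamma^2/(2b^2)$ and $\chi_*\le e^{9\gamma^2/(2b^2)}-1$. Now apply (b), using $e^{9s/2}-1\le90s$ for $0\le s\le1$.

(d) The Gaussian bound is again \eqref{eq:linear}. For Laplace noise, send $X=\gamma U$ and take signs coordinatewise. Since $\E|U_1|^3\le(\E U_1^2\,\E U_1^4)^{1/2}\le\sqrt3\,m^{-3/2}$,
\[
\sqrt{m\rho}\ge\E\ip{\sgn Y}U=m\,\E\big[|U_1|(1-e^{-\gamma|U_1|/b})\big]\ge\frac\gamma b\Big(1-\frac{\gamma}{b\sqrt m}\Big).
\]
Together with (a), this proves the claim.

\section{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}

\emph{One probe.} Fix $(h,r)$ and put $\beta=1-\E\nu/\tau$. The event $\{\nu\ge i\}$ is determined by $g_1,\dots,g_{i-1}$. Consequently
\[
\E S_\nu=\tau(1-\beta)(\mu-h),\qquad
\E\Big\|\sum_{i\le\nu}(g_i-\mu)\Big\|^2\le\tau\theta^2\le\tau^2r^2 .
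\]
A time probe has mean $\beta$ and second moment at most $\Gamma_0$. A vector probe satisfies
\begin{equation}\label{eq:probe}
\E D=(1-\beta)(\mu-h),\qquad\E\|D\|^2\le\Gamma_0\big(36r^2+\E\|S_\nu\|^2/\tau^2\big).
\end{equation}
Suppose now that $\|\mu-h\|\le r$. Then $\nu<\tau$ implies $\|\sum_{i\le\nu}(g_i-\mu)\|>3\tau r$, which has probability at most $1/9$ by Markov's inequality. Minkowski's inequality gives $\E\|S_\nu\|^2\le4\tau^2r^2$. Thus
\begin{equation}\label{eq:good}
\beta\le1/9,\qquad\E\|D\|^2\le40\Gamma_0r^2 .
\end{equation}

\emph{Localization.} We have $\|\mu-h_0\|\le M\le r_0$. Condition on $h_j$ with $\|\mu-h_j\|\le r_j$. By Chebyshev's inequality, each average is farther than $r_j/9$ from $\E D$ with probability at most $81\cdot40\Gamma_0/q\le2^{-14}$. The probability that this happens to at least half of them is at most $2^\lambda2^{-7\lambda}=64^{-\lambda}$.

Otherwise, an admissible $\tilde D$ exists. Any admissible choice is within $2r_j/9$ of an accurate average, and hence within $r_j/3$ of $\E D$. As $\mu\in MB^m$, we get
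\[
\|\mu-h_{j+1}\|\le r_j/9+r_j/3\le r_{j+1}.
\]
Therefore the event $\mathcal G=\{\|\mu-h_J\|\le r_J\}$ fails with probability at most $J64^{-\lambda}\le32^{-\lambda}$.

\emph{Correction.} Condition on $h_J$. The variables $\bar D,\beta_1,\dots,\beta_\lambda$ are then independent, with $\E\beta_j=\beta$ and $\Var(\beta_j)\le\Gamma_0j^2/n_0\le2^{-26}$. Since $(1-\beta)\E H=1-\beta^{\lambda+1}$, equation \eqref{eq:probe} gives
\begin{equation}\label{eq:bias}
\E\hat g_k-\mu=-\beta^{\lambda+1}(\mu-h_J).
\end{equation}

On $\mathcal G$, the squared norm of \eqref{eq:bias} is at most $M^281^{-\lambda}$, and $\E\beta_j^2\le1/4$. Define $H_{\lambda+1}=1$ and $H_j=1+\beta_jH_{j+1}$, so that $H=H_1$. Backward induction gives $\E H_j^2\le4$, and
\[
\Var(H_j)=\Var(\beta_j)\E H_{j+1}^2+\beta^2\Var(H_{j+1})\le\frac{4\Gamma_0j^2}{n_0}+\frac{\Var(H_{j+1})}{81}.
\]
It follows that $\Var(H)\le5\Gamma_0/n_0$. By \eqref{eq:good},
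\[
\Var(\hat g_k)=\E H^2\,\Var(\bar D)+\Var(H)\|\E\bar D\|^2\le\frac{165\,\Gamma_0r_J^2}{n_0}=\frac{165\,\Gamma_0\theta^2}{\tau n_0}.
\]

Outside $\mathcal G$, we still have $\E\beta_j^2\le2$, so Minkowski's inequality gives $\E H^2\le16\cdot2^\lambda$. Moreover $\|S_\nu\|\le2M\tau$ and $r_J\le M$, so \eqref{eq:probe} gives $\E\|\bar D\|^2\le4M^2+40\Gamma_0M^2/n_0\le5M^2$. The conditional mean-squared error is thus at most $cM^22^\lambda$. Multiplied by $\Pr(\mathcal G^c)$, this is at most $cM^216^{-\lambda}$. Averaging over $h_J$ proves both bounds, with Jensen's inequality used for the bias.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}
Consider one step from $w$ to $w^+$ with step size $\eta\le1/(2L)$. Let $e=\sum_kp_k\hat g_k-\nabla F(w)$. Given the past, the estimates $\hat g_k$ are independent. By Lemma~\ref{lem:estimate}, conditionally on the past,
\[
\|\E e\|^2\le\varepsilon_0:=cM^216^{-\lambda},\qquad
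\E\|e\|^2\le v:=\frac{165\,\Gamma_0\theta^2P}{\tau n_0}+2\varepsilon_0 .
\]
The optimality condition of the projection, AS3 with AS4, and Young's inequality give, in turn,
\begin{align*}
\ip{\nabla F(w)+e}{w^+-w^*}&\le\tfrac1{2\eta}\big(\|w-w^*\|^2-\|w^+-w^*\|^2-\|w^+-w\|^2\big),\\
F(w^+)-F(w^*)&\le\ip{\nabla F(w)}{w^+-w^*}+\tfrac L2\|w^+-w\|^2-\tfrac C2\|w-w^*\|^2,\\
-\E\ip e{w^+-w^*}&\le\tfrac{\varepsilon_0}C+\tfrac C4\|w-w^*\|^2+\eta v+\tfrac1{4\eta}\E\|w^+-w\|^2 .
\end{align*}
Write $\delta_s=\E\|w_s-w^*\|^2$. Combining the three inequalities yields
\begin{equation}\label{eq:step}
\E F(w_s)-F(w^*)\le\Big(\frac1{2\eta_s}-\frac C4\Big)\delta_{s-1}-\frac{\delta_s}{2\eta_s}+\eta_sv+\frac{\varepsilon_0}C .
\end{equation}
The left side is nonnegative. Iterating over the first $Q$ steps therefore gives
\[
\delta_Q\le e^{-Q/(4\kappa)}\frac{M^2}{C^2}+\frac{2v}{CL}+\frac{4\varepsilon_0}{C^2}.
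\]
At step $Q+s$, put $u=s+8\kappa$ and multiply \eqref{eq:step} by $u-1$. The right side is at most
\[
\tfrac C8\big[(u-1)(u-2)\delta_{Q+s-1}-u(u-1)\delta_{Q+s}\big]+\frac{4v}C+\frac{(u-1)\varepsilon_0}C .
\]
The bracket telescopes, and the weights $u-1$ sum to at least $Q^2/2$. By convexity, for $Q\ge\kappa$,
\[
\E F(W_T)-F(w^*)\le\frac{16C\kappa^2\delta_Q}{Q^2}+\frac{8v}{CQ}+\frac{\varepsilon_0}C
\le\frac{16M^2}Ce^{-Q/(4\kappa)}+\frac{40v}{CQ}+\frac{65\varepsilon_0}C .
\]
The condition on $T$ ensures that $Q\ge12\kappa\lambda$ and $Q\ge R/(20n_0)$. In particular, $e^{-Q/(4\kappa)}\le16^{-\lambda}$. The error is thus at most
\[
\frac{c\,\Gamma_0\theta^2P}{CT}+\frac{cM^216^{-\lambda}}{C}.
\]
Finally, $M^216^{-\lambda}\le\theta^2/(KT)\le\Gamma_0\theta^2P/T$, because $P\ge1/K$ and $\Gamma_0\ge1$.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}
The first step produces a source about which no encoder can convey much.

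\begin{lemma}\label{lem:dual}
Let $A\ge1$. There are a finitely supported random variable $V\in[1,A]$, independent of $U$, and a real function $u$ with $\E V^2\le2$ and $\E[Vu(V)]=1$, such that every randomized encoder of $(V,U)$ satisfies
\[
\E\big\|\E[u(V)U\mid Y]\big\|^2\le10/\Gamma(A).
\]
\end{lemma}
\begin{proof}
Let $z_j=\min\{2^j,A\}$ for $0\le j\le\lceil\log_2A\rceil$. Write $z^2=(z_j^2)_j$ and $G=\Gamma(A)/5$. Consider the pairs of vectors $(a,v)$ for which there are encoders of $U$, one for each $j$, and a common bounded decoder $d$, with
\[
a_j=\E_j\ip{d(Y)}U,\qquad v_j\ge\E_j\|d(Y)\|^2 .
\]
Here $\E_j$ refers to the $j$th encoder. Let $\mathcal A$ be the convex hull of these pairs.

We claim that $(z,Gz^2)\notin\mathcal A$. Otherwise, realize the convex combination by a public random choice. To encode $x\in AB^m$, take the least $j$ with $z_j\ge\|x\|$, and apply Lemma~\ref{lem:rotate} to $x/z_j$ with the $j$th encoder. The decoder does not depend on $j$. The estimate has mean $x$ and second moment at most $Gz_j^2\le4G\max\{1,\|x\|^2\}$. This contradicts $4G<\Gamma(A)$.

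By separation in finite dimensions, there is $(\alpha,\pi)\ne0$ with
\[
2\alpha\cdot a-\pi\cdot v\le2\alpha\cdot z-G\,\pi\cdot z^2\qquad\text{for all }(a,v)\in\mathcal A.
\]
We have $\pi\ge0$ because $v$ may be increased freely. We also have $\pi\ne0$. Indeed, if $\pi=0$, then $\alpha\ne0$ and $\alpha\cdot a$ is bounded above on $\mathcal A$. But $\rho>0$, so some encoder and decoder have $\E\ip{d(Y)}U>0$. Applying this encoder to $\pm U$ according to the sign of $\alpha_j$, and scaling $d$, makes $\alpha\cdot a$ arbitrarily large.

Normalize so that $\pi\cdot z^2=1$, and put $s=\alpha\cdot z$. Since $(0,0)\in\mathcal A$, we have $s\ge G/2>0$. On $\mathcal A$,
\[
2\alpha\cdot a-\pi\cdot v\le2s-G\le s^2/G.
\]
Note that $\sum_j\pi_j\le1$. Choose a strictly positive probability vector $\pi^\circ$ with $\pi^\circ\cdot z^2\le3/2$, which is possible because $z_0=1$. Set
\[
\pi'=\pi/2+\Big(1-\tfrac12\sum_j\pi_j\Big)\pi^\circ .
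\]
This is a strictly positive probability vector with $\pi'\cdot z^2\le2$. Halving the decoder maps $(a,v)$ to $(a/2,v/4)$. Hence, on $\mathcal A$,
\begin{equation}\label{eq:dual}
2\alpha\cdot a-\pi'\cdot v\le2\big[2\alpha\cdot(a/2)-\pi\cdot(v/4)\big]\le2s^2/G .
\end{equation}
Let $V=z_j$ with probability $\pi'_j$, and let $u(z_j)=\alpha_j/(s\pi_j')$. Then $\E[Vu(V)]=1$. Given an encoder of $(V,U)$, take $d(Y)=s\,\E[u(V)U\mid Y]$ and $v_j=\E_j\|d(Y)\|^2$. The left side of \eqref{eq:dual} equals $s^2\E\|\E[u(V)U\mid Y]\|^2$, which proves the lemma.
\end{proof}

\emph{The instances.} Take $\ell(W;\xi)=\frac C2\|W\|^2-\ip\xi W$ and a small $\varepsilon\in(0,1)$. A sample is \emph{active} with probability $p$. An active sample equals $\Lambda VU$, and an inactive sample equals $0$. We use two choices of parameters.
\begin{enumerate}
\item[(i)] For any $A$: $p=1$, $V=1$, $u=1$ and $\Lambda=\theta/(1+\varepsilon)$.
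\item[(ii)] For $A>1$: $p=1/\tau$, $(V,u)$ from Lemma~\ref{lem:dual}, and $\Lambda=\theta\sqrt\tau/2$.
\end{enumerate}
Call the resulting law $\mathcal D_0$. For $\|t\|\le\varepsilon$, define $\mathcal D_t$ by its density with respect to $\mathcal D_0$, equal to $1+m\,u(V)\ip tU$ on active samples and to $1$ otherwise. For small $\varepsilon$ this is a probability law. Its mean is $p\Lambda t$, and the law of $\|\xi\|$ does not depend on $t$.

Give client $k$ the law $\mathcal D_{t_k}$, and let $\mathcal W=(\Lambda\varepsilon/C)B^m$. The stochastic gradient is $CW-\xi$. In case (i), its norm is at most $\theta\le M$. In case (ii), its norm is at most $\Lambda(A+\varepsilon)\le M$, and its variance is at most $2p\Lambda^2\le\theta^2$. Thus AS1--AS4 hold, and
\begin{equation}\label{eq:opt}
w^*=\frac{p\Lambda}C\sum_kp_kt_k\in\mathcal W,\qquad F(W)-F(w^*)=\frac C2\|W-w^*\|^2 .
\end{equation}

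\emph{Information in one message.} Fix an instruction. Let $\mathcal L_t$ be the likelihood ratio of the $\tau$ samples with respect to $t=0$. Its gradient at $t=0$ is
\[
\Sigma=m\sum_{i\in\mathcal I}u(V_i)U_i,
\]
where $\mathcal I$ is the set of active indices. We bound $\E_0\|\E_0[\Sigma\mid Y]\|^2$ by a number $\mathcal J$ that does not depend on the client rule.

In case (i), $\Sigma$ is orthogonally invariant. So $\Sigma=\|\Sigma\|U'$, with $U'$ uniform on the sphere and independent of $\|\Sigma\|$. Given $\|\Sigma\|$, the client rule is a randomized encoder of $U'$. Conditioning also on $\|\Sigma\|$ can only increase the quantity to be bounded. We may therefore take
\[
\mathcal J=\rho\,\E_0\|\Sigma\|^2=\rho m^2\tau .
\]
In case (ii), condition also on $\mathcal I$. For each $i\in\mathcal I$, the client rule is a randomized encoder of $(V_i,U_i)$, with the other samples acting as its randomness. Lemma~\ref{lem:dual} and Minkowski's inequality give the bound $10m^2\E|\mathcal I|^2/\Gamma(A)$. Since $\E|\mathcal I|^2\le2$, we may take
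\[
\mathcal J=20m^2/\Gamma(A).
\]

Uniformly over the samples and over $\|t\|\le\varepsilon$, we have $\mathcal L_t=1+O(\varepsilon)$ and $\nabla_t\mathcal L_t=\Sigma+O(\varepsilon)$, and $\Sigma$ is bounded. The trace of the Fisher information of $Y$ at $t$ is therefore
\begin{equation}\label{eq:fisher}
\E_0\frac{\|\E_0[\nabla_t\mathcal L_t\mid Y]\|^2}{\E_0[\mathcal L_t\mid Y]}\le\mathcal J+O(\varepsilon).
\end{equation}
The implied constant depends on $m$, $\tau$ and $u$, but not on $T$ or the scheme.

\emph{All rounds.} Draw $t_1,\dots,t_K$ independently from a continuously differentiable density supported in $\varepsilon B^m$, whose Fisher information has finite trace $\mathcal J_0$. Fix the public randomness, and let $\Xi_k$ be the gradient in $t_k$ of the joint log-density of the parameters and all channel outputs.

The clients are stateless. Hence this density is the product of the priors and of one conditional density per message, and each message of client $k$ involves only the parameter $t_k$. Thus $\Xi_k$ is a prior score plus $R$ message scores. Every message score has mean zero given the parameters and all earlier messages. The prior scores are independent and centered. All these terms are therefore orthogonal, also across clients, and \eqref{eq:fisher} gives
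\[
\E\Big\|\sum_kp_k\Xi_k\Big\|^2\le P\big(\mathcal J_0+R(\mathcal J+O(\varepsilon))\big).
\]
The message densities are polynomials in $t_k$, the prior vanishes on the boundary of its support, and $W_T$ is bounded. Integration by parts in each $t_k$, with \eqref{eq:opt}, yields
\[
\E\Big\langle W_T-w^*,\sum_kp_k\Xi_k\Big\rangle=\frac{p\Lambda}C\,mP .
\]
By Cauchy--Schwarz,
\[
\E\|W_T-w^*\|^2\ge\frac{p^2\Lambda^2m^2P}{C^2\big(\mathcal J_0+R(\mathcal J+O(\varepsilon))\big)} .
\]
This bound survives averaging over the public randomness, and the worst-case risk is at least the Bayes risk. Multiply by $T=\tau R$, let $R\to\infty$, and then let $\varepsilon\to0$. Cases (i) and (ii) give, respectively,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}T\mathcal M_T\ge\frac{\theta^2P}{\rho\,C^2},\qquad
\liminf_{T\to\infty}T\mathcal M_T\ge\frac{\Gamma(A)\theta^2P}{80\,C^2}\quad(A>1).
\end{equation}
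Since $\Gamma(1)=1/\rho$ and $\mathcal E_T\ge\frac C2\mathcal M_T$, part (b) follows.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
In the direct scheme, $M\sum_kp_k\hat x_k$ is conditionally unbiased for $\nabla F(w_{s-1})$, with variance at most $\Gamma_0M^2P$. For $\eta\le1/L$, the map $w\mapsto w-\eta\nabla F(w)$ is $(1-\eta C)$-Lipschitz. Moreover, $w^*$ is the projection of $w^*-\eta\nabla F(w^*)$ onto $\mathcal W$, and projection is nonexpansive. With $\eta=1/(C(s+\kappa))$ and $\delta_s=\E\|w_s-w^*\|^2$, we obtain
\[
(s+\kappa)^2\delta_s\le(s+\kappa-1)^2\delta_{s-1}+\Gamma_0M^2P/C^2 .
\]
Summing over $s=1,\dots,R$ proves the first claim.

If $\tau=1$, then $R=T$. Letting $\Gamma_0$ decrease to $\Gamma(1)=1/\rho$ gives $\limsup_{T\to\infty}T\mathcal M_T\le M^2P/(\rho C^2)$. For $\theta=M$, the first inequality in \eqref{eq:lower} is the matching lower bound.

\end{document}
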